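# Higher-Order System Level Disturbance Reachable Sets: Near-Optimal FIR Tubes with an Order Independent of the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieber, Zanelli, Bennani, and Zeilinger proved that a linear finite impulse response (FIR) confines all errors of a tube-based model predictive controller (MPC) to finitely many Minkowski sums. We extend this result to responses of order $d$, in which each summand may depend nonlinearly on $d$ past disturbances, and prove a converse. Consider a null-controllable linear system with state feedback, polytopic constraints, and polytopic additive disturbances. If any causal tube controller satisfies the constraints, then so does an FIR tube of order $d$, after the constraint set is enlarged by $\varepsilon$ times its difference body. The order depends only on $\varepsilon$ and the numbers of states and inputs, and is polynomial in $1/\varepsilon$ for fixed dimensions. The FIR horizon is $O(1/\varepsilon)$, with a plant-dependent constant. An example shows that this rate is optimal and that the order must grow polynomially. If some tube controller satisfies the constraints with a margin, the resulting convex MPC scheme is input-to-state stable on an arbitrarily accurate inner approximation of the maximal robust control invariant set.

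## I. INTRODUCTION

Tube-based MPC plans a nominal trajectory and reserves part of the constraint set for the error caused by disturbances. How much must be reserved depends on the controller acting on the error. This controller can be a fixed gain [2], [3], or it can be optimized through disturbance feedback [4] or the system level parameterization [5]. Using the latter, Sieber, Zanelli, Bennani, and Zeilinger [1] introduced system level disturbance reachable sets (SL-DRS). Under an FIR constraint, finitely many of these sets contain the error for all time, so the tubes can be optimized online without a robustly invariant terminal set.

The condition in [1] is only sufficient. It requires the response to be linear, although nonlinear controllers can reject bounded disturbances better [6]. It also requires every disturbance to be forgotten in finite time. In this paper, we keep the FIR constraint, the Minkowski sums, and the convexity of the design, but let each summand depend on up to $d$ disturbances. We show that a bounded $d$ brings these tubes within a prescribed tolerance of all causal tube controllers, however slow, stiff, or lightly damped the system is.

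*Contributions:* For null-controllable systems with polytopic constraints and additive disturbances, we prove that the existence of any safe tube controller implies the existence of higher-order SL-DRS in a slightly enlarged constraint set. The order is bounded explicitly in terms of the dimensions and the tolerance. The design problem therefore has size polynomial in the horizon, with an exponent that does not depend on the dynamics. We then give an MPC scheme with nominal terminal set $\{0\}$ whose region of attraction is nearly maximal under a strict feasibility assumption. Finally, we prove lower bounds on the horizon and the order. Our upper bound on the order is very large and should be read as a structural result.

*Related Work:* The FIR constraint has been relaxed through contraction conditions [7], optimized terminal ingredients [8], [9], and, for $\mathcal H_2/\mathcal H_\infty$ design, preselected poles [10]. These methods keep the responses linear. Closest to ours are the separable policies of [11], [12], which have order one, and the scenario trees of [13], whose order equals the horizon and whose size is exponential in it. Polynomial policies [14] and nonlinear system level parameterizations [15] have also been proposed. Volterra approximation [16] applies to operators with fading memory, with a degree that depends on the operator. Polytopic methods [17], [18] work directly with sets in the state space. To our knowledge, no earlier result bounds the order needed for near-optimality independently of the dynamics.

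Our proof adapts control with a guide [19], the inner product argument of approachability [20], and averaging over restart times [21]. The certificate in Definition 1 is of Sherali–Adams type [22].

Section II fixes the setting. Section III defines the new sets and proves the main theorem, and Section IV applies it to MPC. Section V contains the lower bounds, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation and Basic Facts

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\mathbb D\subset\mathbb C$ for the closed unit disc, and $\oplus$ for Minkowski addition. We use three standard results.

- *John's theorem:* for every origin-symmetric convex body $\mathcal K\subset\mathbb R^k$ there is an invertible $H$ with $\mathbb B\subseteq H\mathcal K\subseteq\sqrt k\,\mathbb B$.
- *Markov's inequality:* a polynomial $Q$ of degree at most $d$ satisfies $\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|$.
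- *ISS criterion* [23, Theorem 3]: let $\mathcal S$ be robustly positively invariant with the origin in its interior. A system is input-to-state stable (ISS) in $\mathcal S$ if some $V$ satisfies $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ and $V(x^+)-V(x)\le-\alpha_3(|x|)+\alpha_4(|w|)$ there, with $\mathcal K_\infty$-functions $\alpha_i$.

### B. Tube Controllers and Linear SL-DRS

The system is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\in\mathcal W,\qquad (x(t),u(t))\in\mathcal Y,\tag{1}$$
with measured state. The sets $\mathcal W\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^{n+m}$ are compact polytopes with the origin in their interiors. This includes the case $\mathcal Y=\mathcal X\times\mathcal U$ of [1]. The difference body is $\bar{\mathcal Y}=\mathcal Y\oplus(-\mathcal Y)$.

A *causal controller* makes $u(t)$ an arbitrary function of $t$ and $w(0),\dots,w(t-1)$. It is *safe for $\mathcal Y$ from $x$* if the constraints in (1) hold for $x(0)=x$, all times, and all disturbances. The states admitting such a controller form the maximal robust control invariant set $\mathcal C$.

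The deviation $(e_i,k_i)$ of the state and input from a nominal trajectory obeys $e_{i+1}=Ae_i+Bk_i+w_i$ with $e_0=0$. A *tube controller* is a causal controller for this system that applies $k_i=0$ as long as all disturbances have been zero. It is *safe* if it is safe from the origin.

**Theorem 1** (Theorem 2 in [1]). *Let $\Phi_e^0=I$, let $\Phi_e^{j+1}=A\Phi_e^j+B\Phi_k^j$ for $j<N$, and let $\Phi_e^N=0$. Set $w_j=0$ for $j<0$. Then the law $k_i=\sum_{j<N}\Phi_k^jw_{i-1-j}$ ensures, for all $i\ge0$,*
$$e_i\in\bigoplus_{j<\min(i,N)}\Phi_e^j\mathcal W,\qquad k_i\in\bigoplus_{j<\min(i,N)}\Phi_k^j\mathcal W .$$

The hypothesis implies that $(A,B)$ is *null-controllable*. Equivalently, $A+BK_0$ is nilpotent for some $K_0$.

### C. Functions of Bounded Order

Let $\mathcal V$ consist of the origin and the vertices of $\mathcal W$. We call its elements *letters*. For each $w\in\mathcal W$, fix convex weights $\omega_a(w)$, $a\in\mathcal V$, such that
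$$\sum_a\omega_a(w)\,a=w,\qquad \omega_0(w)=1-\|w\|_{\mathcal W},$$
where $\|\cdot\|_{\mathcal W}$ is the gauge of $\mathcal W$.

A function of several letters extends to arguments in $\mathcal W$ as follows: draw the letters independently with these weights and take the expectation. This extension preserves linear identities and the convex hull of the range. It therefore suffices to design responses on letters.

**Definition 1** (Bound of order $d$). Let $\psi$ be a function of finitely many letters $w_j$, let $\mathcal K$ be convex, and let $d\ge1$. We write $\psi\lhd_d\mathcal K$ if there is a decomposition
$$\psi(w)=\sum_{|J|\le d}\psi^J(w_J)\qquad\text{with}\qquad\bigoplus_{|J|\le d}\operatorname{conv}\psi^J(\mathcal V^J)\subseteq\mathcal K,\tag{2}$$
where $w_J=(w_j)_{j\in J}$.

Merging two terms with the same $J$ can only shrink the Minkowski sum. This gives three rules.

- **(R1)** If $\psi\lhd_d\mathcal K$ and $\psi'\lhd_d\mathcal K'$, then $L\psi+L'\psi'\lhd_dL\mathcal K\oplus L'\mathcal K'$ for all real-linear maps $L,L'$.
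- **(R2)** If $\psi$ is a convex combination of $\mathcal K$-valued functions of at most $d$ letters each, then $\psi\lhd_d\mathcal K$.
- **(R3)** Fixing an argument at a point of $\mathcal W$ preserves $\psi\lhd_d\mathcal K$.

For $\mathcal K=\{y:Gy\le g\}$, the inclusion in (2) is equivalent to the linear constraints $G\psi^J(a)\le s^J$ for $a\in\mathcal V^J$ and $\sum_Js^J\le g$. By inclusion–exclusion, an identity between sums of the form (2) holds as soon as it holds on all words with at most $d$ nonzero letters. For $N$ arguments, both kinds of constraints thus need $O((N|\mathcal V|+1)^d)$ vector variables and relations.

## III. HIGHER-ORDER SYSTEM LEVEL DISTURBANCE REACHABLE SETS

We first replace the matrices of Theorem 1 by functions of several disturbances.

**Definition 2** (FIR response). An *FIR response of order $d$ and horizon $N$* is a function $\phi=(\phi_e,\phi_k)=\sum_{|J|\le d}\phi^J$ of $N$ letters, indexed $0,\dots,N-1$, with $\phi^J(0)=0$ and
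$$\phi_e(w_1,\dots,w_N)=[A\;\;B]\,\phi(w_0,\dots,w_{N-1})+w_N .\tag{3}$$

**Definition 3** (SL-DRS of order $d$). For $i=0,\dots,N$, let
$$\mathcal F_i(\phi)=\bigoplus_{|J|\le d}\operatorname{conv}\{\phi^J(a):a\in\mathcal V^J,\ a_j=0\text{ for }j<N-i\}.$$

If $d=1$ and the summands are linear, then (3) is the hypothesis of Theorem 1. The state and input projections of $\mathcal F_i(\phi)$ are then the sets in that theorem. To treat nonzero initial states, we add a transient.

**Definition 4** (Plan). A *plan from $x$ in $\mathcal K$*, of order $d$ and horizon $N$, consists of functions $y_t=(x_t,u_t)$ of $w_0,\dots,w_{t-1}$, for $t=0,\dots,N$, such that

1. $x_0=x$ and $x_{t+1}=[A\;\;B]y_t+w_t$ for $t<N$;
2. $y_t\lhd_d\mathcal K$ for $t\le N$;
3. $\phi=y_N$ satisfies (3) and $\phi(0)=0$.

The main result uses the order
$$d(\varepsilon)=\Big\lfloor\big(288\cdot9^n(n+m)^2/\varepsilon\big)^{4n}\Big\rfloor .$$

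**Theorem 2.**

*(i) For any FIR response $\phi$, the law $k_i=\phi_k(w_{i-N},\dots,w_{i-1})$, with $w_j=0$ for $j<0$, is a tube controller. It ensures $(e_i,k_i)\in\mathcal F_{\min(i,N)}(\phi)$ for all $i\ge0$.*

*Conversely, let $(A,B)$ be null-controllable and suppose that some tube controller is safe for $\mathcal Y$. There is a constant $c=c(A,B,\mathcal Y,\mathcal W)$ such that every $\varepsilon\in(0,1]$ admits a horizon $N\le c/\varepsilon$ with the following properties.*

*(ii) Some FIR response of order $d(\varepsilon)$ and horizon $N$ satisfies*
$$\mathcal F_N(\phi)\subseteq\mathcal Y\oplus\varepsilon\bar{\mathcal Y}.$$

*(iii) From every $x\in\mathcal C$ there is a plan in $\mathcal Y\oplus\varepsilon\bar{\mathcal Y}$ of order $d(\varepsilon)$ and horizon $N$.*

For symmetric $\mathcal Y$, the enlarged set is $(1+2\varepsilon)\mathcal Y$.

To prove the converse, we simulate the given controller on fictitious disturbance histories, each computed from a few randomly chosen actual disturbances. We average over these choices and repair the remaining mismatch by linear feedback.

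We view a safe controller as a tree. Its nodes are the finite words $h$ over $\mathcal V$, and an edge $(h,a)$ leads from $h$ to $ha$. Each node carries the resulting pair $y(h)=(x(h),u(h))\in\mathcal Y$, so that $x(ha)=[A\;\;B]y(h)+a$. The first lemma gives coordinates in which all bounds depend only on the dimensions.

**Lemma 1.** *Under the hypotheses of Theorem 2(ii), there are a gain $K$ and real-linear maps $\xi_i:\mathbb R^n\to\mathbb C$, depending only on $(A,B,\mathcal Y)$, with the following properties. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_K=A+BK$ satisfy $r_i:=1-|\lambda_i|>0$, and:*

*(a) $\xi_i(A_Kx)=\lambda_i\xi_i(x)+r_i\sum_{j>i}\tilde F_{ij}\xi_j(x)$ with $|\tilde F_{ij}|\le2$;*

*(b) $(x,Kx)=\sum_iL_i\xi_i(x)$ for real-linear maps $L_i$ with $L_i\mathbb D\subseteq\sqrt2\,\bar{\mathcal Y}$;*

*(c) in the tree of any controller that is safe for $\mathcal Y$, with $\xi_i(h):=\xi_i(x(h))$ and $\beta=3^{n+2}\sqrt{n+m}$,*
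$$|\xi_i(h)|\le\beta,\qquad|\xi_i(ha)-\lambda_i\xi_i(h)|\le r_i\beta .$$

*Proof.* Put $\mu=\sqrt{n+m}$ and choose $H$ with $\mathbb B\subseteq H\bar{\mathcal Y}\subseteq\mu\mathbb B$. The stabilizing Riccati solution for the positive definite cost $|H(x,u)|^2$ provides $P,R\succ0$ and a stabilizing gain $K$ with
$$|H(x,u)|^2+|P^{1/2}(Ax+Bu)|^2=|P^{1/2}x|^2+|R^{1/2}(u-Kx)|^2 .$$
Choose a unitary $U$ such that $F=U^*P^{1/2}A_KP^{-1/2}U$ is upper triangular, with diagonal entries $\lambda_i$. Set $\chi(x)=U^*P^{1/2}x$. The identity says that the matrix in
$$\begin{bmatrix}\chi(Ax+Bu)\\ H(x,u)\end{bmatrix}=\begin{bmatrix}F&\ast\\ C&\ast\end{bmatrix}\begin{bmatrix}\chi(x)\\ R^{1/2}(u-Kx)\end{bmatrix}\tag{4}$$
is an isometry. Hence the columns of $C$ satisfy $|C_i|^2\le1-|\lambda_i|^2\le2r_i$.

For $i<j$, the principal $2\times2$ submatrix $F'$ of $F$ with indices $i,j$ is a contraction. Therefore
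$$0\le\det(I-F'^*F')=(1-|\lambda_i|^2)(1-|\lambda_j|^2)-|F_{ij}|^2,$$
and $|F_{ij}|\le2\sqrt{r_ir_j}$. Statements (a) and (b) follow with $\xi_i=\sqrt{r_i}\,\chi_i$ and $L_iz=H^{-1}\operatorname{Re}(C_iz)/\sqrt{r_i}$.

For (c), multiplying (4) by the adjoint of the isometry gives $\chi(x(h))=F^*\chi(x(h0))+C^*Hy(h)$. Thus
$$|\xi_i(h)-\bar\lambda_i\xi_i(h0)|\le r_i\Big(\sqrt2\mu+2\sum_{j<i}s_j\Big),\qquad s_j:=\sup_h|\xi_j(h)|<\infty .\tag{5}$$
Taking suprema shows that $s_i$ is at most the term in parentheses. By induction, this term is at most $\beta_i:=\sqrt2\mu3^{i-1}$. Consequently,
$$|\xi_i(h0)-\lambda_i\xi_i(h)|\le(1-|\lambda_i|^2)s_i+r_i\beta_i\le3r_i\beta_i .\tag{6}$$

It remains to bound $\xi_i(a)$ for a letter $a$. Apply the safe tube controller to a word of length $t$ consisting of the letters $a$ and $0$. By (6),
$$|\xi_i(a)|\,\Big|\sum_{j\in I}\lambda_i^j\Big|\le4\beta_i\qquad\text{for every }I\subseteq\{0,\dots,t-1\}.$$
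Selecting the terms by the sign of their real or imaginary part gives a set $I$ for which the sum has modulus at least $\frac14\sum_{j<t}|\lambda_i|^j$. Letting $t\to\infty$ yields $|\xi_i(a)|\le16r_i\beta_i$. Since $\xi_i(ha)=\xi_i(h0)+\xi_i(a)$ and $19\beta_i\le\beta$, statement (c) follows. ∎

Next we construct the fictitious histories. Let $\Lambda=\operatorname{diag}(\lambda_i)$. Consider any tree of words with edge labels $f(h,a)\in\mathbb C^n$ such that labels at the same depth differ by at most $\Delta$ in norm. If $b$ extends $h$ by $T$ letters and $f_0,\dots,f_{T-1}$ are the labels on the path from $h$ to $b$, put
$$S(h,b)=\sum_{t<T}\Lambda^{T-1-t}f_t .$$

**Definition 5** (Scheme). A *$(T,q,\vartheta)$-scheme* receives a node $h$, letters $w_0,\dots,w_{T-1}$, and an independent random seed with finitely many values. It returns nodes $h_0=h,h_1,\dots,h_{T-1}$, an end node $b$, and a vector $D\in\mathbb C^n$, such that:

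1. The node $h_t$ extends $h$ by $t$ letters, and $b$ extends $h$ by $T$ letters. If all $w_t$ vanish, so do all the appended letters.
2. The seed determines sets $Q_t\subseteq\{0,\dots,t-1\}$ and $Q\subseteq\{0,\dots,T-1\}$ of size at most $q$. Given the seed, $h_t$ depends only on $(h,w_{Q_t})$, and $(b,D)$ depends only on $(h,w_Q)$.
3. Always $|D|\le\vartheta T$, and for all $h$ and $w$,
$$\mathbb E D=\mathbb E\Big[\sum_{t<T}\Lambda^{T-1-t}f(h_t,w_t)-S(h,b)\Big].\tag{7}$$

The nodes $h_t$ need not form a path. Equation (7) says that, on average, their labels add up to nearly the same value as those of the true path from $h$ to $b$.

**Lemma 2.** *There is a $(1,1,0)$-scheme. For all integers $\kappa,\nu\ge1$, a $(T,q,\vartheta)$-scheme yields*

*(a) a $(\kappa T,\kappa q,\vartheta)$-scheme by chaining;*

*(b) a $(\kappa\nu T,\kappa q,\vartheta+\Delta/\sqrt\kappa)$-scheme by sampling.*

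*In both cases, the new node sequence consists of consecutive runs of the given scheme, and each run's seed is independent of its start node. In (a), each run after the first starts at the end node of the previous run.*

*Proof.* For $T=1$, return $b=hw_0$ and $D=0$.

*Chaining:* Perform $\kappa$ runs as described, with independent seeds. Return the last end node and $D=\sum_{l<\kappa}\Lambda^{(\kappa-1-l)T}D_l$, where $D_l$ is the vector returned by run $l$. The three properties follow by summation.

*Sampling:* Divide the run indices $l=0,\dots,\kappa\nu-1$ into $\kappa$ consecutive groups of size $\nu$. Put $\Lambda_l=\Lambda^{(\kappa\nu-1-l)T}$, $g_0=h$, and $p_0=0$. Process the groups $k=0,\dots,\kappa-1$ in order.

For each $l$ in group $k$, let $g_{l+1}$ be the extension of $g_l$ by $T$ letters that maximizes
$$\operatorname{Re}\langle p_k,\Lambda_lS(g_l,g_{l+1})\rangle .$$
Break ties by a fixed ordering of the appended words, with the zero word first. Run the given scheme from $g_l$ on the $l$-th block of actual letters, with a fresh seed, and obtain $b_l$ and $D_l$. Then draw $l_k$ uniformly and independently from the group and set
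$$p_{k+1}=p_k+\nu\Lambda_{l_k}\big(S(g_{l_k},b_{l_k})-S(g_{l_k},g_{l_k+1})\big).$$
Finally, return $b=g_{\kappa\nu}$ and $D=p_\kappa+\nu\sum_k\Lambda_{l_k}D_{l_k}$.

If all letters vanish, induction gives $b_l=g_{l+1}$ and $p_k=0$, with only zeros appended. Property 1 follows. The vector $p_k$, and hence all nodes $g_l,g_{l+1}$ of group $k$, depend on the letters only through the runs $l_0,\dots,l_{k-1}$. Each of these reads at most $q$ letters, which gives property 2.

By maximality, $\operatorname{Re}\langle p_k,p_{k+1}-p_k\rangle\le0$. Also $|p_{k+1}-p_k|\le\nu T\Delta$. Therefore $|p_\kappa|\le\sqrt\kappa\,\nu T\Delta$ for every seed, which gives the bound on $D$. Since $l_k$ is independent of all runs in its group,
$$\mathbb ED=\sum_l\Lambda_l\,\mathbb E\big[S(g_l,b_l)+D_l-S(g_l,g_{l+1})\big].$$
Inserting (7) for each run and using $\sum_l\Lambda_lS(g_l,g_{l+1})=S(h,b)$ proves (7) for the new scheme. ∎

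In (b), neither the number of letters read nor the error parameter depends on $\nu$. This allows us to bridge arbitrarily large gaps between the time constants $1/r_i$.

*Proof of Theorem 2.* For (i), equation (3) and $\phi(0)=0$ give $(e_i,k_i)=\phi(w_{i-N},\dots,w_{i-1})$ by induction. Each summand lies in the corresponding set of Definition 3.

Statement (ii) follows from (iii) with $x=0$. Take $\phi=y_N$ and subtract $\phi^J(0)$ from each summand. These constants add up to zero, so the Minkowski sum does not change. It remains to prove (iii).

*Time Scales:* Let $M$ be the smallest power of two with $M\ge72\cdot9^n(n+m)^2/\varepsilon$. Let $T_i^-$ be the largest power of two not exceeding $\max\{1,1/(Mr_i)\}$, and let $T_i^+$ be the smallest power of two not below $M/r_i$. Then
$$r_i(T_i^--1)\le\frac1M,\qquad r_iT_i^-\le1,\qquad M\le r_iT_i^+<2M,\qquad \frac{T_i^+}{T_i^-}\le2M^2 .\tag{8}$$

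Sort the distinct numbers among $1,T_1^\pm,\dots,T_n^\pm$ and call the largest $T$. We build schemes of these lengths successively. A step between two consecutive lengths uses chaining if both lie in one interval $[T_i^-,T_i^+]$, or if their ratio is at most $M^2$. Otherwise it uses sampling with $\kappa=M^2$.

The steps inside the intervals multiply $q$ by at most $(2M^2)^n$ in total. Every other step ends at some $T_i^-$ and multiplies $q$ by at most $M^2$. All the schemes therefore satisfy Definition 5 with
$$q=(2M^4)^n,\qquad\vartheta=n\Delta/M .\tag{9}$$
Moreover, a run of length $T_i^+$ is a chain of runs of length $T_i^-$. From now on, $\lhd$ means $\lhd_{2q+1}$. Note that $2q+1\le(2M)^{4n}\le d(\varepsilon)$.

*Averaged Response:* Draw an offset $\sigma$ uniformly from $\{0,\dots,T-1\}$. We use two trees. The first belongs to a controller that is safe from $x$, padded at the root with $\sigma$ levels whose letters are ignored. Thus all its words of length at most $\sigma$ carry the controller's initial state and input. The second tree belongs to the safe tube controller.

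Label both trees by
$$f_i(h,a)=\frac{\xi_i(ha)-\lambda_i\xi_i(h)}{r_i}.$$
On each padded level all labels coincide. Elsewhere $|f_i|\le\beta$ by Lemma 1(c). We may therefore take $\Delta=2\sqrt n\,\beta$.

Set $w_t=0$ for $t<0$. On each block $[kT-\sigma,(k+1)T-\sigma)$, run the scheme of length $T$ with a fresh seed. For $k=0$ start at the root of the first tree, and for $k\ge1$ start at the root of the second. Let $h_t$ be the node at time $t$. For $t\ge0$, define
$$Y_t=(X_t,U_t)=\mathbb E\,y(h_t),\qquad\rho_t=[A\;\;B]Y_t+w_t-X_{t+1}.$$
The expectation is over the offset and the seeds, so these are deterministic causal functions of the letters. We have $X_0=x$, and $Y_t\lhd\mathcal Y$ by (R2).

*Accumulated Mismatch:* We claim that, for all $i$ and $t\ge0$,
$$\sum_{s=0}^{t-1}\lambda_i^{t-1-s}\xi_i(\rho_s)\lhd\eta\,\mathbb D,\qquad\eta=\frac{8n^{3/2}\beta}{M}.\tag{10}$$
Fix $i$ and drop it from the notation, so that $f$, $S$, and $D$ denote $i$-th components. Put
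$$\zeta_s=\xi(h_sw_s)-\xi(h_{s+1}),\qquad\Gamma(t)=\sum_{s=-\sigma}^{t-1}\lambda^{t-1-s}\zeta_s .$$
Since $\zeta_s=0$ for $s<0$, the function in (10) equals $\mathbb E\,\Gamma(t)$. Telescoping gives
$$\sum_{s=t'}^{t''-1}\lambda^{t''-1-s}\zeta_s=\lambda^{t''-t'}\xi(h_{t'})-\xi(h_{t''})+r\sum_{s=t'}^{t''-1}\lambda^{t''-1-s}f(h_s,w_s).\tag{11}$$
If $h_{t''}$ extends $h_{t'}$ by $t''-t'$ letters, the first two terms on the right add up to $-rS(h_{t'},h_{t''})$.

Fix $\sigma$. Let $t_0\le t_1$ be the starting times of the runs of lengths $T^+$ and $T^-$ that contain $t$. We split $\Gamma(t)$ into three parts and bound their expectations over the seeds by (R1) and (R2).

1. *Times before $t_0$.* This part is $\lambda^{t-t_0}\Gamma(t_0)$, which vanishes if $t_0\le0$. Otherwise, (11) with $t'=0$ writes $\Gamma(t_0)$ as a sum of functions of at most $q+1$ letters. Their maximal moduli add up to at most $|\lambda|^{t_0}\beta+\beta+(1-|\lambda|^{t_0})\beta=2\beta$. The expectation of this part is thus $\lhd\,2\beta|\lambda|^{t-t_0}\mathbb D$.

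2. *Complete runs of length $T^-$ in $[t_0,t_1)$.* These runs are chained. For a run on $[t',t'')$, the node $h_{t''}$ is therefore its end node. By (11) and (7), the run contributes $r\lambda^{t-t''}\mathbb ED$. Its vector $D$ depends on at most $2q$ letters, counting those that determine its start node. By (8), $1-|\lambda|^{T^-}\ge1-e^{-rT^-}\ge rT^-/2$. Summing the bounds $r|\lambda|^{t-t''}\vartheta T^-$ shows that the expectation of this part is $\lhd\,2\vartheta\mathbb D$.

3. *Times in $[t_1,t)$.* The node $h_t$ extends $h_{t_1}$. By (11), this part is a sum of at most $T^--1$ terms, each equal to $r\lambda^{t-1-s}$ times a difference of two labels at the same depth. Each term has modulus at most $2r\beta$. It depends only on $h_s$, $w_s$, and $h_t$, hence on at most $2q+1$ letters. By (8), the expectation of this part is $\lhd\,(2\beta/M)\mathbb D$.

Now average over $\sigma$. The difference $t-t_0$ is uniform on $\{0,\dots,T^+-1\}$, so the mean of $|\lambda|^{t-t_0}$ is at most $1/(rT^+)\le1/M$. By (9), the total radius is at most $4\beta/M+2\vartheta\le\eta$. This proves (10).

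*Linear Correction:* Let $z_0=0$ and $z_{t+1}=A_Kz_t+\rho_t$. By Lemma 1(a),
$$\xi_i(z_t)=\sum_{s<t}\lambda_i^{t-1-s}\Big(\xi_i(\rho_s)+r_i\sum_{j>i}\tilde F_{ij}\xi_j(z_s)\Big).$$
Using (10) and (R1), downward induction on $i$ gives $\xi_i(z_t)\lhd3^{n-i}\eta\,\mathbb D$ for all $t$. Lemma 1(b) and the choice of $M$ then yield
$$(z_t,Kz_t)\lhd\frac{3^n\eta}{\sqrt2}\,\bar{\mathcal Y}\subseteq\frac{3\varepsilon}4\,\bar{\mathcal Y}.\tag{12}$$

This correction has the impulse response $\Psi_K^j=\begin{bmatrix}I\\K\end{bmatrix}A_K^j$. To make it finite, choose $K_0$ with $A+BK_0$ nilpotent and define
$$\Psi^j=\Psi_K^j\quad(j<N_1),\qquad\Psi^j=\begin{bmatrix}I\\K_0\end{bmatrix}(A+BK_0)^{j-N_1}A_K^{N_1}\quad(j\ge N_1).$$
Then $\Psi^j=0$ for $j\ge N_1+n$, and $\sum_j\|\Psi^j-\Psi_K^j\|$ decays exponentially in $N_1$. By (R1),
$$\rho_t\lhd[A\;\;B]\mathcal Y\oplus\mathcal W\oplus[-I\;\;0]\mathcal Y .$$
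This set is bounded and independent of $x$ and $\varepsilon$. Hence some $N_1=O(1+\log(1/\varepsilon))$, independent of $x$, ensures
$$\sum_{j<t}(\Psi^j-\Psi_K^j)\rho_{t-1-j}\lhd\frac\varepsilon4\,\bar{\mathcal Y}\qquad\text{for all }t.\tag{13}$$

*The Plan:* Set
$$y_t=Y_t+\sum_{j<t}\Psi^j\rho_{t-1-j},\qquad N=T+N_1+n .$$
By the definition of $\rho_t$, this sequence satisfies the dynamics exactly and starts at $x$. By (12) and (13), $y_t\lhd\mathcal Y\oplus\varepsilon\bar{\mathcal Y}$.

For $t\ge T$, the node $h_t$ lies in the second tree, and the position of $t$ in its block is uniform. Thus $Y_t$ is one fixed function of the last $T-1$ letters. This function vanishes at zero, by property 1 of a scheme and the definition of a tube controller.

It follows that $y_t=\phi(w_{t-N},\dots,w_{t-1})$ for all $t\ge N$, with a single function $\phi$ satisfying $\phi(0)=0$. The dynamics at $t=N$ give (3). Finally, $T<2M/\min_ir_i$ by (8), so $N\le c/\varepsilon$. ∎

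**Remark 1.** Unlike the order, the horizon cannot be bounded independently of the dynamics. Consider $e^+=\lambda e+k+w$ with $0<\lambda<1$ and $|w|\le1$, and an FIR response with $|k|\le1/2$. The constant disturbances $\pm1$ produce states at least $1/(1-\lambda)$ apart. Merging them in $N$ steps requires $\lambda^N\le1/2$, so $N\to\infty$ as $\lambda\to1$.

## IV. TUBE-BASED MPC USING HIGHER-ORDER SL-DRS

### A. FIR-Constrained MPC of Order $d$

The nominal trajectory of a plan is $y_t(0)$, and it ends at the origin. No terminal cost or terminal gain is needed.

**Assumption 1.** The stage cost $\ell$ is convex and continuous on $\mathcal Y$, with $\ell(0)=0$ and $\ell(x,u)\ge\alpha(|x|)$ for a $\mathcal K_\infty$-function $\alpha$.

At the measured state $x$, the controller solves
$$V(x)=\min\Big\{\sum_{t<N}\ell(y_t(0))\ :\ (y_t)\text{ is a plan from }x\text{ in }\mathcal Y\text{ of order }d\text{ and horizon }N\Big\}\tag{14}$$
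and applies $u_0$. By Section II-C, this is a convex program with $O(N(N|\mathcal V|+1)^d)$ vector variables and linear constraints. Let $\mathcal X_{d,N}$ be the set of states at which it is feasible. The value tables of the feasible plans form a compact polytope, so the minimum is attained.

**Proposition 1.** *Let Assumption 1 hold.*

*(i) If $\mathcal X_{d,N}$ is nonempty, then (14) is recursively feasible, the constraints in (1) hold in closed loop, and the closed loop is ISS in $\mathcal X_{d,N}$.*

*(ii) Suppose that $(A,B)$ is null-controllable, that $-\mathcal Y\subseteq\gamma\mathcal Y$, and that some tube controller is safe for $(1-\delta)\mathcal Y$, where $\delta\in(0,1)$. Given $\tau\in(0,1)$, put $\varepsilon=\tau\delta/(1+\gamma)$. Then, for $d=d(\varepsilon)$ and all sufficiently large $N$,*
$$(1-\tau)\,\mathcal C\subseteq\mathcal X_{d,N}\subseteq\mathcal C .$$

*Proof.* For (i), we adapt the shifting argument of [1, Proposition 1].

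*Recursive Feasibility:* Let $(y_t)$ be optimal at $x$, and let $w\in\mathcal W$ occur. Put $\bar y_t=y_{t+1}(w,\cdot)$ for $t<N$ and $\bar y_N=y_N$. The bounds persist by (R3), and the last dynamic equation is (3). Hence $(\bar y_t)$ is a plan from $x^+$. Since $y_0\in\mathcal Y$, the constraints hold in closed loop, and $\mathcal X_{d,N}\subseteq\mathcal C$.

*ISS Lyapunov Function:* Because $\omega_0(w)=1-\|w\|_{\mathcal W}$,
$$|\bar y_t(0)-y_{t+1}(0)|\le\|w\|_{\mathcal W}\operatorname{diam}\mathcal Y .$$
Uniform continuity of $\ell$ and $y_N(0)=0$ therefore give
$$V(x^+)-V(x)\le-\alpha(|x|)+\alpha_4(|w|)$$
for a $\mathcal K_\infty$-function $\alpha_4$. Clearly $V(x)\ge\alpha(|x|)$.

For the upper bound, let $\phi$ be the last element of any plan. For $x\in\mathcal W$, the functions $\phi(0,\dots,0,x,w_0,\dots,w_{t-1})$ for $t<N$, followed by $\phi$, form a plan from $x$. By the same estimate, its cost is at most $\alpha_4(|x|)$. Since $\mathcal W$ is a neighborhood of the origin and $V$ is bounded, $V$ has a $\mathcal K_\infty$ upper bound on $\mathcal X_{d,N}$. The ISS criterion now applies.

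*Region of Attraction:* We have $\bar{\mathcal Y}\subseteq(1+\gamma)\mathcal Y$. Theorem 2(iii) thus gives a plan from any $x\in\mathcal C$ in $(1+\tau\delta)\mathcal Y$. Applied to $(1-\delta)\mathcal Y$, it gives a plan from the origin in $(1+\tau\delta)(1-\delta)\mathcal Y$. The two horizons do not depend on $x$. Either plan extends to any longer horizon by continuing with its FIR response.

By (R1), the combination of these plans with weights $1-\tau$ and $\tau$ is a plan from $(1-\tau)x$ in
$$(1+\tau\delta)(1-\tau\delta)\mathcal Y\subseteq\mathcal Y .$$
This proves (ii). ∎

### B. Comparison to Existing Formulations

Every feasible solution of the FIR-constrained problem in [1] with terminal set $\{0\}$ defines a plan of order one. At the other extreme, $d=N$ gives a full scenario tree with an FIR terminal condition. Proposition 1 shows that a nearly maximal region of attraction is already reached at an order determined by $n,m,\gamma,\delta$, and $\tau$. Feasibility and stability do not depend on using that order, since part (i) holds for every $d$.

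## V. AN EXAMPLE AND LOWER BOUNDS

The following plant must remember the sign of a disturbance indefinitely in order to satisfy its constraints exactly. In this section, subscripts on $x$ and $w$ denote components. Let
$$x_1^+=w_1,\qquad x_2^+=w_2,\qquad x_3^+=x_3+u+w_3,\qquad\mathcal W=\{w:|w_1|+|w_2|+|w_3|\le1\},$$
$$\mathcal Y=\{(x,u):|x_1|\le1,\ \ |x_2|+|u|/2\le1,\ \ |x_3+u-2x_1|\le1\}.$$
The plant is null-controllable. Write $p=x_3+u$, and choose the input so that $p$ starts at zero and obeys
$$p^+=(1-|w_1|)\,p+w_1 .$$
Then $|p|\le1$, $|p^+-2w_1|\le1$, and $|u^+|\le2|w_1|+|w_3|$. This tube controller is safe for $\mathcal Y$, so Theorem 2 applies.

**Proposition 2.** *For this plant, the following hold.*

*(i) Suppose a causal controller is safe for $(1+\delta)\mathcal Y$ from the origin, and its input at each time is a sum of functions of single disturbances. Then $\delta\ge1/9$. This covers all linear controllers, including time-varying ones and those with infinite impulse response.*

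*(ii) Let $0<\varepsilon\le1/8$. Every FIR response with $\mathcal F_N(\phi)\subseteq\mathcal Y\oplus\varepsilon\bar{\mathcal Y}$ satisfies*
$$N\ge\frac1{6\varepsilon},\qquad d\ge\frac1{\sqrt{104\,\varepsilon}} .$$

*Proof.* Let $a=(1,0,0)$ and $b=(0,1,0)$. The constraint $(1+\delta)\mathcal Y$ implies
$$1-\delta\le\pm p^+\le3+\delta\quad\text{if }w=\pm a,\qquad |p^+-p|\le2\delta\ \text{ and }\ |p^+|\le1+\delta\quad\text{if }w=b.\tag{15}$$

For (i), regard $p$ at time three as a function of the first three disturbances. It is additive, so
$$p(a,a,b)-p(-a,-a,b)=[p(a,b,b)-p(-a,b,b)]+[p(b,a,b)-p(b,-a,b)].$$
By (15), the left side is at most $2(1+\delta)$ and the right side is at least $2(1-5\delta)+2(1-3\delta)$. Hence $\delta\ge1/9$.

For (ii), put $\delta=2\varepsilon\le1/4$. The letters $a$ and $-a$, each followed by $N$ copies of $b$, must lead to the same value of $p$. By (15), $2(1-\delta)\le4\delta N$, which gives the bound on $N$.

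Next, let all past disturbances be independent, equal to $a$ with probability $s$ and to $b$ otherwise. The mean $P_+(s)$ of $p$ is a polynomial of degree at most $d$. Define $P_-$ in the same way with $-a$, and put $Q=(P_+-P_-)/2$. Then $Q(0)=0$ and $|Q|\le13/4$ on $[0,1]$.

For $s>0$, the number of letters $b$ since the last other letter has mean $(1-s)/s$. Thus (15) gives
$$Q(s)\ge1-\delta-2\delta\,\frac{1-s}{s},$$
and in particular $Q(4\delta)\ge1/2$. Markov's inequality yields $1/2\le4\delta\cdot2d^2\cdot13/4$, which is the bound on $d$. ∎

The mixed state and input constraints are not essential. Append three states that store $x_2\pm u/2$ and $x_3+u-2x_1$, each with its own disturbance in $[-1,1]$ and the bounds $\pm2$. Replace the original constraints by $|x_1|,|x_2|\le1$ and $|x_3|,|u|\le2$. The new plant has box constraints, the same controller is safe, and (15) holds with $2\delta$ in place of $\delta$.

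## VI. CONCLUSIONS

Allowing each summand of an SL-DRS to depend on several disturbances makes the FIR condition of [1] necessary as well as sufficient, up to an arbitrarily small enlargement of the constraints. This holds for null-controllable systems with state feedback and polytopic constraints and disturbances. The required order is independent of the dynamics, and the horizon has the optimal worst-case rate $1/\varepsilon$. Under strict feasibility, the associated convex MPC scheme approaches the maximal region of attraction.

The worst-case order is not determined here. Our example forces growth of at least $\varepsilon^{-1/2}$, while the upper bound grows as $\varepsilon^{-4n}$. We do not know whether the exponent must increase with $n$.
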